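# STEPSIZE FLOORS AND WORST-CASE COMPLEXITY IN PROXIMAL METHODS WITH COORDINATEWISE RESCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior proximal methods for convex minimization over the nonnegative orthant may use a different stepsize in each coordinate. Silva, Eckstein, and Humes proved, for a broad class of kernels, that limit points are optimal if the stepsizes stay above a limit proportional to the curvature of the kernel. We ask what an arbitrary lower limit, or *floor*, guarantees. The answer depends on one scalar function $m(\epsilon)$, the least inward displacement that a subgradient component $-\epsilon$ can produce. Fix the dimension $n\ge5$ and bounds on the size of the problem, and assume a mild regularity condition. Then the worst-case number of iterations needed for accuracy of order $\epsilon$ is $(\epsilon\,m(\epsilon))^{-1/2}$, up to constants and a power of $\log\log(16+\epsilon/m(\epsilon))$. Such a power cannot in general be omitted. For the entropy, logarithmic, and power kernels, among others, the curvature floor is necessary and sufficient for a uniform $O(1/k)$ rate. Optimality of limit points requires exactly that $m>0$. The general lower bounds come from linear programs with two variables and five constraints. On one of them, the exponential method of multipliers can converge to a nonoptimal multiplier although every penalty parameter tends to infinity.

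**Key words.** proximal algorithms, Bregman distances, φ-divergence, multiplier methods, iteration complexity

**AMS subject classifications.** 90C25, 90C60

## 1. Introduction.

Let $f:\mathbb R^n\to(-\infty,+\infty]$ be closed, proper, and convex. We study the problem

$$\min_{x\in\mathbb R^n_+}f(x)\tag{1.1}$$

and the separable proximal iteration

$$x^{k+1}=\arg\min_x\Big\{f(x)+\sum_{i=1}^n\frac1{\alpha_i^k}\,d(x_i,x_i^k)\Big\}.\tag{1.2}$$

The kernel $d$, typically a Bregman distance or a φ-divergence, keeps the iterates positive. When (1.1) is the dual of a convex program, (1.2) is a multiplier method and $\alpha_i^k$ is the penalty parameter of constraint $i$. We allow any stepsizes satisfying

$$\alpha_i^k\ge\ell(x_i^k),\tag{1.3}$$

where $\ell$ is a given function, called the *floor*.

Silva, Eckstein, and Humes [9] introduced this setting with the *curvature floor*

$$\ell(y)=c\max\{1,d''(y,y)\},\tag{1.4}$$

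where primes denote derivatives in the first argument. Under a regularity condition on $d$, they proved that all limit points solve (1.1). Their rule contains the penalty updates of [11, 3, 2], and for the exponential method it reads $\alpha_i^k\ge c/x_i^k$ near the boundary. Penalty parameters this large make the subproblems ill conditioned. It is therefore natural to ask what (1.4) buys, and what is lost by lowering it.

Existing rate estimates do not answer this question. The global estimates of [4, 1, 6] concern a single stepsize per iteration, possibly with a fixed rescaling built into the kernel. Fast local rates are known for specific penalty updates, on linear programs [11] or under second-order conditions [7]. We know of no earlier rate that covers all stepsizes allowed by (1.3), even for the floor (1.4). On the negative side, Chen, Li, and So [5] show that fixed-stepsize Bregman methods can remain near a nonstationary boundary point for any prescribed finite time. Mascarenhas [8] showed that long-step affine scaling can converge to a nonoptimal point of a linear program. Neither work relates such behavior to a stepsize floor.

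Section 2 attaches to the pair $(d,\ell)$ an *escape modulus* $m$, and adapts the argument of [9] to show that limit points are optimal if $m>0$. For the Bregman distance of a function $h$, this means that $\ell$ outgrows $|h'|$ at the boundary, whereas (1.4) compares $\ell$ with $h''$.

Sections 3 and 4 contain the main result. Let $N(\epsilon)$ be the worst-case number of iterations with objective gap at least $\epsilon$, when the iterates and a solution lie in the unit cube and the first gap is at most 1. Suppose that $n\ge5$, that $m>0$, and that a mild regularity condition holds (Assumption 3.1.2). We prove that, for small $\epsilon$,

$$N(\epsilon/4)\ge\frac{c}{\sqrt{\epsilon\,m(\epsilon)}},\qquad N(C\epsilon)\le\frac{C\,[\log\log(16+\epsilon/m(\epsilon))]^n}{\sqrt{\epsilon\,m(\epsilon)}},\tag{1.5}$$

with positive constants depending only on $n$, $d$, and $\ell$.

The upper bound is stronger than what the guaranteed decrease per iteration gives. For the entropy kernel and $\ell(y)=y^{-\beta}$ with $0<\beta<1$, that decrease yields $O(\epsilon^{-1/\beta})$, while the true exponent is $(1+\beta)/(2\beta)$. Section 5 shows that, in this example, a power of the iterated logarithm growing linearly with $n$ really occurs.

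The lower bounds use the freedom to choose stepsizes above the floor, and the hard instances for (1.5) depend on $\epsilon$. We claim no lower bound for the rule that takes equality in (1.3).

Under the assumptions just indicated, the contributions are

- the complexity estimate (1.5) for arbitrary floors, with a corresponding estimate for the unaveraged primal iterates of multiplier methods;
- a characterization of the curvature floor, for the usual kernels, as the lowest floor that guarantees a uniform $O(1/k)$ rate;
- a necessary and sufficient condition on the floor for optimality of limit points.

## 2. Fundamental analysis.

The following assumption is in force throughout.

**ASSUMPTION 2.1.** *The kernel $d:\mathbb R\times(0,\infty)\to(-\infty,\infty]$ and the floor $\ell:(0,\infty)\to(0,\infty)$ satisfy the following:*

2.1.1. *For each $y>0$, $d(\cdot,y)$ is closed and convex, is minimized at $y$, and has a domain with interior $(0,\infty)$.*

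2.1.2. *On $(0,\infty)^2$, the derivatives $d'$ and $d''$ exist and are jointly continuous, and $d''>0$.*

2.1.3. *For each $y>0$, $d'(x,y)\to-\infty$ as $x\downarrow0$.*

2.1.4. *Both $\ell$ and $1/\ell$ are bounded on compact subsets of $(0,\infty)$.*

The kernel and the floor enter the analysis through

$$p(x,y)\overset{\rm def}=\frac{|d'(x,y)|}{\ell(y)}.$$

The function $p(\cdot,y)$ vanishes at $y$ and increases strictly as its argument moves away from $y$. For each compact interval $I\subset(0,\infty)$ there is $\kappa_I\ge1$ with

$$|x-y|/\kappa_I\le p(x,y)\le\kappa_I|x-y|\qquad\forall x,y\in I.\tag{2.1}$$

We write $\kappa$ for the constant of $I=[1/32,1]$. Furthermore,

$$\inf_{y\in I}p(x,y)\to\infty\quad\text{as }x\downarrow0,\tag{2.2}$$

because, for each $M$, the open sets $\{y:-d'(x,y)>M\}$ increase as $x\downarrow0$ and cover $I$.

**RESCALED PROXIMAL METHOD WITH FLOOR $\ell$.**

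1. **Initialization:** *Take $x^0\in\mathbb R^n_{++}$.*
2. **Iteration:** *For $k=1,2,\dots$, select stepsizes $\alpha_i^{k-1}\ge\ell(x_i^{k-1})$, and compute $x^k\in\mathbb R^n_{++}$ and $\gamma^k\in\partial f(x^k)$ with $\alpha_i^{k-1}\gamma_i^k+d'(x_i^k,x_i^{k-1})=0$ for all $i$.*

It is convenient to eliminate the stepsizes.

**DEFINITION 2.2.** *A* run *is a finite or infinite sequence $x^0,x^1,\ldots\in\mathbb R^n_{++}$, together with $\gamma^k\in\partial f(x^k)$ for $k\ge1$, such that*

$$\gamma_i^k(x_i^{k-1}-x_i^k)\ge0,\qquad|\gamma_i^k|\le p(x_i^k,x_i^{k-1}),\qquad i=1,\dots,n.\tag{2.3}$$

*The run is* exact *if $\gamma_i^k\ne0$ whenever $x_i^k\ne x_i^{k-1}$.*

The exact runs are precisely the sequences that the method can generate. Indeed, one takes $\alpha_i^{k-1}=-d'(x_i^k,x_i^{k-1})/\gamma_i^k$ if coordinate $i$ moves, and any admissible stepsize otherwise. General runs also cover the relative error criterion $|\alpha_i\gamma_i+d'|\le\sigma|d'|$, $\sigma\le1$, of [9, section 3], which implies (2.3) for the floor $\ell/2$. Our upper bounds hold for all runs, and our lower bounds use exact runs.

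For $k\ge2$, (2.3) and the subgradient inequality give

$$\delta_k\overset{\rm def}=\sum_{i=1}^n|\gamma_i^k|\,|x_i^k-x_i^{k-1}|=\langle\gamma^k,x^{k-1}-x^k\rangle\le f(x^{k-1})-f(x^k).\tag{2.4}$$

For $\epsilon>0$, define the *escape modulus*

$$m(\epsilon)\overset{\rm def}=\inf\{x-y:\ 0<y<x\le1,\ p(x,y)\ge\epsilon\},\tag{2.5}$$

with $m(\epsilon)=1$ if the set is empty. Testing with $y=1/2$ and $x=y+\kappa\epsilon$ shows that

$$m(\epsilon)\le\kappa\epsilon\qquad\text{for }\epsilon\le1/(2\kappa).\tag{2.6}$$

We say that the *escape condition* holds if $m(\epsilon)>0$ for every $\epsilon>0$.

**LEMMA 2.3.** *The escape condition is equivalent to*

$$\lim_{s\downarrow0}\ \limsup_{y\downarrow0}\ p(s,y)=0.\tag{2.7}$$

*Proof.* If $0<s<m(\epsilon)$, then $p(s,y)<\epsilon$ for all $y<s$. Hence the escape condition implies (2.7).

Conversely, suppose $m(\epsilon)=0$. Take $y_j<x_j\le1$ with $x_j-y_j\to0$ and $p(x_j,y_j)\ge\epsilon$. By (2.1), $\{y_j\}$ has no positive limit point, so $x_j,y_j\to0$. For each $s>0$ we eventually have $p(s,y_j)\ge p(x_j,y_j)\ge\epsilon$, and (2.7) fails. ∎

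### 2.1. Convergence analysis.

The next proof follows the coordinatewise argument of [9, Lemma 2.4].

**THEOREM 2.4.** *Suppose that the escape condition holds. If an infinite run has a limit point $\bar x$, then $\bar x$ solves* (1.1) *and $f(x^k)\to f(\bar x)$.*

*Proof.* By (2.4) and the closedness of $f$, the values $f(x^k)$ decrease to a limit $f_\infty\ge f(\bar x)>-\infty$, and $\delta_k\to0$. Take all further limits along a subsequence on which $x^k\to\bar x$.

Suppose $\bar x_i>0$. If $|\gamma_i^k|\ge\epsilon$ infinitely often, then $|x_i^k-x_i^{k-1}|\le\delta_k/\epsilon\to0$ along those indices, contradicting (2.1) and (2.3). Thus $\gamma_i^k\to0$.

Suppose $\bar x_i=0$. For large $k$, the inequality $\gamma_i^k\le-\epsilon$ would force $x_i^k\ge m(\epsilon)>0$. Thus $\liminf\gamma_i^k\ge0$.

For each $z\in\mathbb R^n_{++}$ it follows that $\liminf\langle\gamma^k,z-x^k\rangle\ge0$, so $f(z)\ge f_\infty$. For $z\in\mathbb R^n_+$, apply this to $(1-t)z+tx^1$, use convexity, and let $t\downarrow0$. We obtain $f(z)\ge f_\infty\ge f(\bar x)$. ∎

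### 2.2. Some examples of kernels and floors.

A Bregman distance has $d'(x,y)=h'(x)-h'(y)$, and a φ-divergence has $d'(x,y)=\varphi'(x/y)$. Lemma 2.3 gives the following forms of the escape condition, with all limits taken as $y\downarrow0$.

| Kernel | Order of $d''(y,y)$ | Escape condition |
|---|---|---|
| Bregman | $h''(y)$ | $\ell(y)/\lvert h'(y)\rvert\to\infty$ |
| Entropy, $d'=\log(x/y)$ | $1/y$ | $\ell(y)/\log(1/y)\to\infty$ |
| $\varphi'$ bounded above, as for $\varphi(t)=t-1-\log t$ | $1/y$ | $\ell(y)\to\infty$ |
| $\varphi'(t)\sim ct$ as $t\to\infty$, $c>0$ | $1/y$ | $\liminf y\ell(y)>0$ |

We also compute $m$ in two cases for the entropy kernel, writing $\asymp$ for equality up to constant factors as $\epsilon\downarrow0$. For $x>y$, the inequality $p(x,y)\ge\epsilon$ means

$$x-y\ge y\,(e^{\epsilon\ell(y)}-1).\tag{2.8}$$

- Let $\ell(y)=y^{-\beta}$ with $0<\beta\le1$, and put $a=\epsilon y^{-\beta}$. The right side of (2.8) is $\epsilon^{1/\beta}a^{-1/\beta}(e^a-1)$. The factor depending on $a$ has a positive infimum, and $a=1$ is admissible for small $\epsilon$. Hence $m(\epsilon)\asymp\epsilon^{1/\beta}$.
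- Let $\ell(y)=(1+|\log y|)^q$ with $q>1$, and put $a=1+\log(1/y)$. The right side of (2.8) is $e^{1-a}(e^{\epsilon a^q}-1)$. It exceeds 1 if $\epsilon a^{q-1}\ge1$, is always at least $\epsilon e^{-a}$, and is at most $e^{1-a/2}$ if $\epsilon a^{q-1}=1/2$. Hence $\log(1/m(\epsilon))\asymp\epsilon^{-1/(q-1)}$.

## 3. Upper bounds on the number of iterations.

We now add a regularity condition.

**ASSUMPTION 3.1.**

3.1.1. *The escape condition holds.*

3.1.2. *There is $\Lambda>0$ such that $p(x,y)\le\Lambda|x-y|/y$ whenever $x,y\in(0,1]$ and $y/2\le x\le2y$.*

For the usual kernels, the first part implies the second. For a φ-divergence, (2.7) forces $\inf_{(0,1]}\ell>0$, and $|\varphi'(t)|\le C|t-1|$ on $[1/2,2]$. For a Bregman distance, (2.7) forces $\ell\ge c(1+|h'|)$ on $(0,1]$. It then suffices that $y\,h''(x)\le C(1+|h'(y)|)$ in the stated range. This holds for $x\log x$, $-\log x$, $-x^a$ with $0<a<1$, and $x^{-a}$ with $a>0$.

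Call a run *normalized* if all its points lie in $(0,1]^n$, problem (1.1) has a solution in $[0,1]^n$, and $f(x^1)-f^*\le1$, where $f^*$ is the optimal value. This is only a choice of units. Bounds $R$ on the coordinates and $\Delta$ on the gap reduce to it on passing to $f(Rx)/\Delta$, $d(Rx,Ry)$, and $\Delta\ell(Ry)$. By (2.4), such bounds exist for every run if the solution set is nonempty and bounded.

Taking suprema over all $f$ on $\mathbb R^n$ and all normalized runs, define

$$N(\epsilon)=\sup\#\{k\ge2:f(x^k)-f^*\ge\epsilon\},\qquad V(\epsilon)=\sup\#\{k\ge2:\min_i\gamma_i^k\le-\epsilon\}.$$

In a multiplier method, $V$ counts iterations with constraint violation at least $\epsilon$. We also set

$$\Phi(\epsilon)=\frac1{\sqrt{\epsilon\,m(\epsilon)}},\qquad L(\epsilon)=\log_2\log_2\Big(16+\frac\epsilon{m(\epsilon)}\Big)\ge2.$$

### 3.1. Complexity analysis.

In this subsection, Assumption 3.1 holds and the run is normalized. In particular, $\delta_k\le1$. Constants depend only on $n$, $d$, and $\ell$.

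**LEMMA 3.2.** *For all $k\ge2$, all $i$, and all $\epsilon>0$,*

$$\gamma_i^k\le-\epsilon\quad\Rightarrow\quad|\gamma_i^k|\,m(\epsilon)\le\delta_k,\tag{3.1}$$

$$|\gamma_i^k|\le\max\Big\{\frac{2\delta_k}{x_i^k},\sqrt{\frac{2\Lambda\delta_k}{x_i^k}}\Big\}.\tag{3.2}$$

*In particular, $|\gamma_i^k|x_i^k\le C_0\sqrt{\delta_k}$, where $C_0=\max\{2,\sqrt{2\Lambda}\}$.*

*Proof.* Write $x=x_i^k$, $y=x_i^{k-1}$, and $\gamma=\gamma_i^k$, so that $|\gamma||x-y|\le\delta_k$. If $\gamma\le-\epsilon$, then (2.3) gives $x>y$ and $p(x,y)\ge\epsilon$. Hence $x-y\ge m(\epsilon)$, proving (3.1).

If $x\notin[y/2,2y]$, then $|x-y|\ge x/2$ and $|\gamma|\le2\delta_k/x$. Otherwise,

$$\gamma^2\le|\gamma|\,\Lambda|x-y|/y\le2\Lambda\delta_k/x.$$

This proves (3.2). The last assertion uses $x\le1$ and $\delta_k\le1$. ∎

The next lemma is the central estimate. We divide the cube into very few cells, in such a way that the iterates in one cell with $\delta_k\approx\delta$ have objective values within $O(\sqrt\delta)$ of one another. Each of these iterations lowers the objective by at least about $\delta$, so a cell contains $O(1/\sqrt\delta)$ of them. Bounding near-critical values cell by cell is in the spirit of Yomdin's quantitative Sard theorem [12], although we use no result from that work.

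**LEMMA 3.3.** *There is a constant $C$ such that, for all $\epsilon\in(0,1]$, at most $C\Phi(\epsilon)L(\epsilon)^n$ indices $k\ge2$ satisfy $\delta_k\ge\epsilon\,m(\epsilon)$.*

*Proof.* Put $\mu=\epsilon\,m(\epsilon)$ and

$$\mathcal K_j=\{k\ge2:2^j\mu\le\delta_k<2^{j+1}\mu\},\qquad j=0,1,\dots.$$

Fix $j$ with $\mathcal K_j\ne\emptyset$, and let $\delta=\min\{1,2^{j+1}\mu\}$. Then $\delta\ge2^j\mu$, and $\delta/2\le\delta_k\le\delta$ on $\mathcal K_j$. Let $G=1/m(1)\ge1$. Applying (3.1) at the levels $\epsilon$ and 1 gives

$$-\gamma_i^k\le\Gamma\overset{\rm def}=\min\{2^{j+1}\epsilon,G\}\qquad\forall k\in\mathcal K_j,\ \forall i.\tag{3.3}$$

*The cells.* Let $t_q=2^{-2^q}$, and let $Q\ge0$ be the least integer with $t_Q\le\sqrt\delta/\Gamma$. Cut $(0,1]$ into the $Q+2$ intervals

$$(0,t_Q],\ (t_Q,t_{Q-1}],\ \dots,\ (t_1,t_0],\ (t_0,1].$$

The cells are the $(Q+2)^n$ products of these intervals. If $x$ and $z$ lie in the same interval, other than the first, then

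$$z\le\sqrt{2x},\qquad x>t_Q\ge\frac\delta{2G^2}.\tag{3.4}$$

The last inequality is clear for $Q=0$. For $Q\ge1$ it follows from $t_Q=t_{Q-1}^2>\delta/\Gamma^2$.

*The count in one cell.* Suppose that $k,k'\in\mathcal K_j$ and that $x^k$ and $x^{k'}$ share a cell. If their $i$th coordinates lie in $(0,t_Q]$, then (3.3) gives $-\gamma_i^kx_i^{k'}\le\Gamma t_Q\le\sqrt\delta$. Otherwise, (3.2) and (3.4) give

$$|\gamma_i^k|x_i^{k'}\le\max\Big\{\frac{2\sqrt2\,\delta}{\sqrt{x_i^k}},\,2\sqrt{\Lambda\delta}\Big\}\le C_1\sqrt\delta,\qquad C_1=\max\{4G,2\sqrt\Lambda\}.$$

With $C_2=n(C_0+C_1)$, we obtain

$$f(x^k)-f(x^{k'})\le\langle\gamma^k,x^k\rangle-\langle\gamma^k,x^{k'}\rangle\le C_2\sqrt\delta.$$

Let $k_1<\dots<k_M$ be indices in $\mathcal K_j$ whose iterates share a cell. By (2.4), $f(x^{k_1})-f(x^{k_M})\ge(M-1)\delta/2$. Therefore

$$M\le\frac{1+2C_2}{\sqrt\delta}\le(1+2C_2)\,2^{-j/2}\,\Phi(\epsilon).$$

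*The number of cells.* We have

$$\frac\Gamma{\sqrt\delta}\le2^{1+j/2}\sqrt{\frac\epsilon{m(\epsilon)}}\le\Big(16+\frac\epsilon{m(\epsilon)}\Big)^{j+1}.$$

Hence $Q\le1+\log_2(j+1)+L(\epsilon)$, and so $Q+2\le(j+3)L(\epsilon)$. Summing over cells and over $j$,

$$\sum_j\#\mathcal K_j\le(1+2C_2)\,\Phi(\epsilon)L(\epsilon)^n\sum_{j=0}^\infty(j+3)^n2^{-j/2}.$$

The series converges. ∎

**THEOREM 3.4.** *Under Assumptions* 2.1 *and* 3.1, *there is a constant $C$ with the following property. For every $\epsilon\in(0,1/(2\kappa)]$ and every normalized run, all but at most $C\Phi(\epsilon)L(\epsilon)^n$ of the indices $k\ge2$ satisfy*

$$\min_i\gamma_i^k>-\epsilon,\qquad\sum_{i=1}^n|\gamma_i^k|x_i^k\le C\epsilon,\qquad f(x^k)-f^*<C\epsilon.\tag{3.5}$$

*Consequently, both $V(\epsilon)$ and $N(C\epsilon)$ are at most $C\Phi(\epsilon)L(\epsilon)^n$.*

*Proof.* By Lemma 3.3, it suffices to prove (3.5) when $\delta_k<\epsilon\,m(\epsilon)$. The first inequality then follows from (3.1). Lemma 3.2 and (2.6) give $|\gamma_i^k|x_i^k\le C_0\sqrt\kappa\,\epsilon$, which proves the second. Finally, for a solution $z\in[0,1]^n$,

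$$f(x^k)-f^*\le\langle\gamma^k,x^k-z\rangle\le n(C_0\sqrt\kappa+1)\epsilon.\qquad∎$$

### 3.2. Multiplier methods.

Consider the program

$$\min\ g_0(u)\quad\text{s.t.}\quad g_i(u)\le0,\quad i=1,\dots,n,\tag{3.6}$$

with finite, differentiable convex functions, and write $g=(g_1,\dots,g_n)$. Let $f(x)=-\inf_u\{g_0(u)+\langle x,g(u)\rangle\}$ for $x\ge0$, and $f(x)=+\infty$ otherwise. The multiplier method of [9, section 3.2] produces pairs satisfying

$$u^k\in\operatorname*{Arg\,min}_u\{g_0(u)+\langle x^k,g(u)\rangle\},\qquad d'(x_i^k,x_i^{k-1})=\alpha_i^{k-1}g_i(u^k).\tag{3.7}$$

Conversely, (3.7) and Fenchel's inequality imply that $u^k$ minimizes the augmented Lagrangian

$$g_0(u)+\sum_i\frac1{\alpha_i^{k-1}}\,d^*\big(\alpha_i^{k-1}g_i(u),x_i^{k-1}\big),$$

where $d^*$ is the conjugate in the first argument. We may therefore take (3.7) as the description of the method. The entropy kernel gives the exponential method of multipliers.

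The vectors $\gamma^k=-g(u^k)$ belong to $\partial f(x^k)$, so under (1.3) the multipliers form an exact run. Moreover, $g_0(u^k)=-f(x^k)+\langle\gamma^k,x^k\rangle$. Substituting these relations in (3.5) proves the following.

**COROLLARY 3.5.** *Suppose that Assumptions* 2.1 *and* 3.1 *hold, that* (3.6) *has no duality gap, and that the multipliers form a normalized run. For $0<\epsilon\le1/(2\kappa)$, all but at most $C\Phi(\epsilon)L(\epsilon)^n$ of the points $u^k$, $k\ge2$, satisfy $\max_{i\ge1}g_i(u^k)<\epsilon$ and have objective value within $2C\epsilon$ of the optimum.*

## 4. Lower bounds from linear programming.

Let $\theta_0=\frac14\min\{1,p(3/4,1)\}$. For $0<\theta\le\theta_0$ and $0<\lambda\le1$, consider the linear program in $u=(t,v)\in\mathbb R^2$

$$\begin{array}{ll}\min&v\\ \text{s.t.}&g_1=\theta+t-v\le0,\\&g_2=\theta-t-v\le0,\\&g_3=-\lambda(2\theta+t)-v\le0,\\&g_4=-\lambda(2\theta-t)-v\le0,\\&g_5=-v\le0.\end{array}\tag{4.1}$$

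It satisfies Slater's condition and has the unique solution $(0,\theta)$. Its negative dual function is

$$f(x)=2\lambda\theta(x_3+x_4)-\theta(x_1+x_2)$$

on the set

$$X=\Big\{x\in\mathbb R^5_+:\ \sum_ix_i=1,\ \ x_1-x_2=\lambda(x_3-x_4)\Big\},$$

and is $+\infty$ elsewhere. The unique minimizer is $(\frac12,\frac12,0,0,0)$, and $f^*=-\theta$. We start from $x^0=\mathbf 1$, the vector of ones. Every such run is normalized, since $f-f^*\le3\theta\le1$ on $X$.

In the runs below, the first two constraints are violated in turn. The multiplier of the violated constraint rises by little more than the floor demands, while the other is pushed back down. The multipliers $x_3$ and $x_4$ decrease steadily and supply the descent required by (2.4).

**LEMMA 4.1.** *Let $z\in\mathbb R^5_{++}$ and $x\in X\cap\mathbb R^5_{++}$. In each of the following cases, some stepsizes $\alpha_i\ge\ell(z_i)$ make the multiplier method for* (4.1) *move from $z$ to $x$:*

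(a) *$z=\mathbf 1$, and $x_i\le3/4$ for all $i$.*

(b) *For $(i,j)=(1,2)$ or $(2,1)$,*

$$x_i>z_i,\quad p(x_i,z_i)>2\theta,\quad x_j<z_j,$$

*and, for $q=3,4$, we have $x_q<z_q$ and $p(x_q,z_q)>3\lambda\theta$.*

*In case* (b), *the step can be made with $g_i(u)>2\theta$ and with $\alpha_5$ as large as desired.*

*Proof.* Since $x\in X$, the Lagrangian with multiplier $x$ is constant in $u$. By (3.7), it suffices to find $u$ such that each $g_q(u)$ has the sign of $x_q-z_q$ and has absolute value at most $p(x_q,z_q)$.

In case (a), take $u=(0,2\theta)$. Every $g_q(u)$ lies in $[-4\theta,0)$, and $4\theta\le p(3/4,1)\le p(x_q,1)$.

In case (b), we may assume by symmetry that $i=1$. Take $u=(\theta+\eta,v)$, where $\eta>0$, $|v|\le\eta/2$, and $v$ has the sign of $z_5-x_5$. Then

$$g(u)=\big(2\theta+\eta-v,\ -\eta-v,\ -3\lambda\theta-\lambda\eta-v,\ -\lambda\theta+\lambda\eta-v,\ -v\big).$$

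All requirements hold for small $\eta$. If $x_5=z_5$, then $\alpha_5$ is arbitrary. Otherwise $\alpha_5=|d'(x_5,z_5)|/|v|$, which tends to infinity as $\eta\downarrow0$. ∎

Below, the *mirror image* of $x\in X$ is the point of $X$ obtained by exchanging $x_1$ with $x_2$ and $x_3$ with $x_4$. An example in dimension 5 extends to any $n>5$ by adding coordinates that stay at 1 and on which $f$ does not depend.

### 4.1. Failure of convergence.

**THEOREM 4.2.** *Suppose that Assumption* 2.1 *holds and the escape condition fails. Let $\lambda=1$, and let $\theta>0$ be sufficiently small. Then there are stepsizes obeying* (1.3), *with $\alpha_5^k\to\infty$, for which the multiplier method applied to* (4.1) *from $x^0=\mathbf 1$ satisfies*

$$x^k\to(0,0,0,0,1),\qquad f(x^k)-f^*>\theta,\qquad\max_{i\ge1}g_i(u^k)>2\theta\quad(k\ge2).$$

*Thus, for $n\ge5$, the escape condition is necessary and sufficient for all limit points of all exact runs to be optimal.*

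*Proof.* The inner limit in (2.7) is nondecreasing in $s$. By Lemma 2.3, for small $\theta$ we therefore have $\limsup_{y\downarrow0}p(s,y)>2\theta$ for every $s>0$.

Let $s_1=1/8$. Using (2.2), choose $0<s_{k+1}\le s_k/4$ recursively so that

$$p(x,y)>3\theta\qquad\text{for }0<x\le2s_{k+1},\quad s_k\le y\le2s_k.\tag{4.2}$$

Then choose $y_k\in(0,s_{k+1})$ with $p(s_{k+1},y_k)>2\theta$. For $k\ge1$, let $x^k$ be the point

$$(s_k,\ y_k,\ 2s_k,\ s_k+y_k,\ 1-4s_k-2y_k)\in X\cap\mathbb R^5_{++}$$

if $k$ is odd, and its mirror image if $k$ is even.

Lemma 4.1(a) applies to the first step. From $x^k$ to $x^{k+1}$, one of the first two coordinates rises from $y_k$ to $s_{k+1}$, and the other falls from $s_k$ to $y_{k+1}$. The third and fourth coordinates fall from $[s_k,2s_k]$ into $(0,2s_{k+1}]$. By (4.2), Lemma 4.1(b) applies, and we may take $\alpha_5^k\ge k$. Finally, $s_k,y_k\to0$ and $f(x^k)=\theta(5s_k+y_k)>0$. Sufficiency is Theorem 2.4. ∎

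For example, take the entropy kernel and $\ell(y)=1+|\log y|$. The first four multipliers tend to zero, so their stepsizes tend to infinity, as does the fifth. Hence *the exponential method of multipliers can fail on* (4.1) *although all five penalty parameters tend to infinity.* With a common penalty parameter bounded away from zero, the multipliers converge to a dual solution [11].

### 4.2. The complexity lower bound.

**THEOREM 4.3.** *Suppose that Assumption* 2.1 *and the escape condition hold, and let $n\ge5$. There is $c>0$ such that, for all sufficiently small $\epsilon$,*

$$V(\epsilon)\ge c\,\Phi(\epsilon),\qquad N(\epsilon/4)\ge c\,\Phi(\epsilon).$$

*Both bounds are attained by the exact multiplier method on an instance of* (4.1), *started at $x^0=\mathbf 1$.*

*Proof.* Let $\epsilon\le\min\{2\theta_0,1/(128\kappa)\}$. We first find $0<y<s\le1/8$ such that

$$p(s,y)>\epsilon,\qquad r\overset{\rm def}=s-y\le\min\{2\kappa\epsilon,\,4\kappa^2m(\epsilon)\}.\tag{4.3}$$

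If $m(\epsilon)\ge\epsilon/(2\kappa)$, take $y=1/16$ and $s=y+2\kappa\epsilon$, and use (2.1). Otherwise, (2.5) provides a pair with $p(s,y)\ge\epsilon$ and $s-y<2m(\epsilon)<\epsilon/\kappa$. By (2.1), this pair has $y<1/32$, and hence $s<1/16$. Increasing $s$ slightly gives (4.3).

Now set

$$\theta=\epsilon/2,\qquad w=\sqrt{2\kappa\epsilon r},\qquad\lambda=r/w.$$

By (4.3), $w\le1/64$ and $\lambda\le1$. Also $3\lambda\theta=3w/(4\kappa)$. For $1\le k\le J=\lfloor1/(16w)\rfloor$, put $\sigma_k=1/4-2kw\ge1/8$. Let $x^k$ be the point

$$(s,\ y,\ \sigma_k+w,\ \sigma_k,\ 1-s-y-2\sigma_k-w)$$

if $k$ is odd, and its mirror image if $k$ is even. These points lie in $X$ because $r=\lambda w$. Their coordinates lie in $(0,3/4]$, so Lemma 4.1(a) applies to the first step.

In each later step, one of the first two coordinates rises from $y$ to $s$, with $p(s,y)>2\theta$, and the other falls. The third and fourth coordinates each fall by $w$ or $3w$ within $[1/8,1/4]$. By (2.1), their values of $p$ are at least $w/\kappa>3\lambda\theta$. Thus Lemma 4.1(b) applies.

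For $2\le k\le J$, the constraint violation therefore exceeds $\epsilon$, and

$$f(x^k)-f^*\ge\theta(1-s-y)\ge3\epsilon/8.$$

The number of these indices is $J-1\ge1/(32w)$, and $w^2\le8\kappa^3\epsilon\,m(\epsilon)$ by (4.3). ∎

Theorems 3.4 and 4.3 prove (1.5). For the entropy kernel with $\ell(y)=(1+|\log y|)^q$, $q>1$, and $n\ge5$, they give $\log N(\epsilon)\asymp\epsilon^{-1/(q-1)}$. Floors close to the convergence threshold are thus very slow in the worst case. At the other extreme, we can identify the role of (1.4).

**COROLLARY 4.4.** *Suppose that Assumption* 2.1 *holds.*

(a) *If $n\ge5$ and $N(\epsilon)=O(1/\epsilon)$, then there is $c>0$ such that*

$$\ell(y)\ge c\,d''(y,y)\qquad\forall y\in(0,1).\tag{4.4}$$

(b) *Conversely, suppose that* (4.4) *and Assumption* 3.1.2 *hold. Suppose also, as in* [9, Assumption 2.1.4], *that for some $\rho>0$ and $\eta\in(0,1)$,*

$$\rho\,d'(x,y)\le d''(y,y)(x-y)\qquad\text{for }0<y\le x<\eta.\tag{4.5}$$

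*Then $N(\epsilon)$ and $V(\epsilon)$ are $O(1/\epsilon)$ for every $n$.*

*Proof.* (a) The escape condition holds, since otherwise Theorem 4.2 would make $N(\epsilon)$ infinite for small $\epsilon$. Theorem 4.3 then gives $m(\epsilon)\ge c\epsilon$ for some $c>0$ and all small $\epsilon$. Fix $y\in(0,1)$. For $x>y$ close to $y$,

$$x-y\ge m(p(x,y))\ge c\,d'(x,y)/\ell(y).$$

Divide by $x-y$ and let $x\downarrow y$.

(b) Consider a pair in (2.5). If $x<\eta$, then (4.4) and (4.5) give $x-y\ge\rho c\epsilon$. If $y\ge\eta/2$, then $x-y\ge\epsilon/\kappa_{[\eta/2,1]}$. In the remaining case, $x-y>\eta/2$. Hence the escape condition holds and $\epsilon/m(\epsilon)$ is bounded on $(0,1]$. Apply Theorem 3.4. ∎

Condition (4.5) holds for Bregman distances with $h''$ nonincreasing near zero, and for φ-divergences with $\varphi'(t)\le C(t-1)$ for $t\ge1$ [9, Lemmas 2.8 and 2.10]. The proof of (b) obtains the escape condition without using Assumption 3.1.2. That assumption is therefore automatic for these φ-divergences and for the Bregman kernels listed after Assumption 3.1. For all of them, when $n\ge5$, the curvature floor (4.4) is equivalent to a uniform $O(1/k)$ rate.

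## 5. The iterated logarithm.

The factor $L(\epsilon)^n$ counts the cells in Lemma 3.3. We now show that a single run can spend a long time in many different cells.

**THEOREM 5.1.** *Let $d$ be the entropy kernel, let $\ell(y)=y^{-\beta}$ with $0<\beta<1$, and let $n\ge6$. There are $c,C>0$ such that, for all sufficiently small $\epsilon$,*

$$c\,\epsilon^{-\frac{1+\beta}{2\beta}}\Big(\log\log\frac1\epsilon\Big)^{\lfloor n/2\rfloor-2}\le N(\epsilon)\le C\,\epsilon^{-\frac{1+\beta}{2\beta}}\Big(\log\log\frac1\epsilon\Big)^n.$$

*The same bounds hold for $V(\epsilon)$. The lower bounds are attained by exact runs on polyhedral functions.*

*Proof.* The upper bounds follow from Theorem 3.4 and section 2.2. For the lower bounds, we prescribe points, values, and subgradients, and interpolate them by a maximum of affine functions, a standard device in worst-case analysis [10]. After setting aside an idle coordinate if necessary, we may assume $n=2H$. Put $P=H-2$ and $M=2H+1$.

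*Parameters.* Let

$$b=\frac{1-\beta}2,\qquad y=(2\epsilon)^{1/\beta},\qquad w=\frac{y^{1-b}}2.$$

Then $wy^{-b}=\epsilon$ and $w\asymp\epsilon^{(1+\beta)/(2\beta)}$. With $A=2/b$, define

$$Q=\Big\lfloor\tfrac12\log_A\log(1/y)\Big\rfloor,\qquad s_q=\exp(-A^{2Q-q}),\quad q=1,\dots,Q.$$

Thus $Q\asymp\log\log(1/\epsilon)$. For small $\epsilon$,

$$y\le s_1<\dots<s_Q,\qquad s_q^b=s_{q+1}^2,\qquad1/s_Q>2H+MQ^P.\tag{5.1}$$

Finally, let $T=\lfloor1/(16Hw)\rfloor$ and $\omega_l=1/4+4Hwl\le1/2$ for $l=1,\dots,T$.

*Data in $\mathbb R^H$.* Number the tuples $(q_1,\dots,q_P,l)\in\{1,\dots,Q\}^P\times\{1,\dots,T\}$ lexicographically by $k=1,\dots,J$, where $J=Q^PT$. Let $\nu(k)\in\{1,\dots,Q^P\}$ be the lexicographic rank of $(q_1,\dots,q_P)$. Define

$$z^k=(\omega_l,\,y,\,s_{q_1},\dots,s_{q_P}),\qquad f_k=\frac w2(1-\omega_l)^2-Mw\,\nu(k).$$

Define displacements $r^k$ and slopes $a^k$ by

$$r_1^k=2w,\quad a_1^k=w(1-\omega_l),\qquad r_i^k=2w(z_i^k)^b,\quad a_i^k=w(z_i^k)^{-b}\quad(i\ge2).$$

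For small $\epsilon$, these definitions give

$$r_i^k\le z_i^k\le\tfrac12,\qquad a_i^kz_i^k\le w,\qquad a_i^k\le a_2^k=\epsilon,\tag{5.2}$$

$$\langle a^k,r^k\rangle<2Hw^2\le f_j-f_{j+1}\qquad(k\le J,\ j<J).\tag{5.3}$$

Since $\log(1+t)\ge t/2$ on $[0,1]$, we also have

$$p(z_i^k+r_i^k,z_i^k)\ge\tfrac12(z_i^k)^{-2b}r_i^k\ge a_i^k.\tag{5.4}$$

We claim that, for $j\ne k$,

$$f_j-f_k>\max\big\{\langle a^k,z^k-z^j\rangle,\ \langle a^k,z^k+r^k-z^j-r^j\rangle\big\}.\tag{5.5}$$

If $\nu(j)=\nu(k)$, then $r^j=r^k$, and the left side exceeds both terms by $\frac w2(z_1^j-z_1^k)^2>0$. Otherwise we use the fact that, by (5.2), both terms are at most $2Hw-\langle a^k,z^j\rangle$. There are two cases.

1. If $\nu(j)<\nu(k)$, then $f_j-f_k\ge Mw-w/2>2Hw$.
2. If $\nu(j)>\nu(k)$, then some coordinate equals $s_q$ in $z^k$ and is at least $s_{q+1}$ in $z^j$. By (5.1), $\langle a^k,z^j\rangle\ge ws_q^{-b}s_{q+1}\ge w/s_Q$, while $f_j-f_k\ge-MwQ^P>2Hw-w/s_Q$.

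This proves (5.5).

*The run.* The two halves of $\mathbb R^{2H}$ act in turn. At step $k$, one half moves from $z^k$ to $z^k+r^k$, while the other moves to $z^{k+1}$. Precisely, let $x^0=(z^1,z^2)$ and, for $1\le k<J$, let

$$x^k=(z^k+r^k,\ z^{k+1}),\qquad\gamma^k=(-a^k,\ 0),$$

with the two halves exchanged when $k$ is even. By (5.2) and (5.4), the points lie in $(0,1]^n$ and (2.3) holds. Moreover,

$$f_j>f_k+\langle\gamma^k,x^j-x^k\rangle\qquad(1\le j,k<J,\ j\ne k).\tag{5.6}$$

For $j-k$ even, this is contained in (5.5). For $j-k$ odd, (5.3) and (5.5) give

$$\langle\gamma^k,x^j-x^k\rangle=\langle a^k,r^k\rangle+\langle a^k,z^k-z^{j+1}\rangle<2Hw^2+f_{j+1}-f_k\le f_j-f_k.$$

This computation also covers $j+1=k$, where the second inner product vanishes.

Whenever $\gamma_i^k=0$ and $x_i^k\ne x_i^{k-1}$, replace $\gamma_i^k$ by a small number with the sign of $x_i^{k-1}-x_i^k$. The inequalities (5.6) are strict and finite in number. We can therefore preserve both (2.3) and (5.6), while changing each $\gamma^k$ by at most $\epsilon/8$ in the 1-norm. Define

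$$f(x)=\max_{1\le k<J}\{f_k+\langle\gamma^k,x-x^k\rangle\}\quad\text{on }[0,1]^n,$$

and $f=+\infty$ elsewhere. By (5.6), $f(x^k)=f_k$ and $\gamma^k\in\partial f(x^k)$, so we have an exact run. It is normalized for small $\epsilon$, since $f(x^1)-f^*\le\|\gamma^1\|_1\le(H+1)\epsilon$.

*The count.* Each $\gamma^k$ has a component $-\epsilon$, at a coordinate where $x^k$ equals $2y$. Hence

$$f^*\le f(\mathbf 1)\le f_1-\epsilon(1-2y)+\epsilon/8.$$

On the other hand, $f_k\ge f_1-MwQ^P$, and $wQ^P=o(\epsilon)$ because $\beta<1$. For small $\epsilon$, every gap $f_k-f^*$ is therefore at least $\epsilon/2$. It follows that both $V(\epsilon)$ and $N(\epsilon/2)$ are at least $J-2\asymp Q^P/w$, which gives the stated lower bounds. ∎

In the setting of Theorem 5.1, the power of the iterated logarithm thus lies between $\lfloor n/2\rfloor-2$ and $n$. We have not determined its exact value.
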